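# Shrinkage can improve all linear combinations of the weights of the global minimum variance portfolio at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage estimators of the global minimum variance portfolio (GMVP) reduce an aggregate loss, whereas inference concerns particular linear combinations of the weights. We ask whether one estimator can beat the sample portfolio for every linear combination and every covariance matrix. For a normal mean vector this is impossible. For the GMVP of $p\ge3$ normally distributed assets we show that it is possible for every sample size $n\ge p+2$. The same shrinkage portfolio makes all of Student's confidence intervals shorter and raises their coverage. For estimators that use only the sample covariance matrix there is a phase transition as $p/n\to c$. A relative gain of order $1/n$ is attainable above
$$c^*=1-2(\sqrt2-1)^{\sqrt2}=0.4249\ldots$$
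and is not attainable below it. For linear shrinkage the exact condition for dominance is $2p\ge n+2$. All results hold equally for least squares slopes with Gaussian regressors of unknown mean and covariance.

## I. Introduction

An investor who follows Markowitz (1952) has to estimate the optimal weights, and the estimate is then put to many uses. It determines single positions, sector exposures and hedging ratios, and it is used to test whether the current positions are still optimal. Each of these tasks involves its own linear combination of the weights.

Exact distributions and tests for the sample GMVP are due to Okhrin and Schmid (2006) and Bodnar and Schmid (2008). Frahm and Memmel (2010) proved that shrinking it towards a target lowers the expected out-of-sample variance when $p\ge4$. Bodnar, Parolya and Schmid (2018) found the best intensity when $p/n\to c$. Bodnar, Dmytriv, Parolya and Schmid (2019), whose paper is our starting point, proposed to carry shrinkage from estimation over to inference.

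This proposal meets a classical obstacle. The effect discovered by Stein (1956) concerns a sum of squared errors. Each linear combination of a normal mean is estimated admissibly by its sample counterpart, so a gain in one direction is paid for by a loss in another (see Brown, 1975). De Luca and Magnus (2021) call dominance of the whole mean squared error matrix *strong dominance*, and conclude that Stein's paradox disappears under this criterion. The improved confidence sets of Hwang and Casella (1982) likewise concern the whole vector.

The GMVP weights, however, are slopes in a regression with *random* regressors (Kempf and Memmel, 2006). For such regressions Stein (1960) and Baranchik (1973) improved the aggregate prediction error. Zhang and Zhou (2026) identified an oracle shrinkage rule as the best equivariant one. The results closest to ours treat a coefficient fixed in advance and use knowledge about the regressors. Brown (1990) improved the intercept when the regressors have a known mean. Spiess (2017) improved the coefficients of treatments known to be independent of the controls.

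We prove that a single estimator can improve all linear combinations of the slopes, with no knowledge of the mean or covariance of the regressors. We also determine how this effect depends on $p/n$. To our knowledge, neither the effect nor its thresholds have been reported before.

Section II introduces the model. Section III.A proves strong dominance for all $p\ge3$ and derives the improved intervals. Sections III.B and III.C treat estimators based on the sample covariance matrix. Section IV compares the results, and Section V concludes. The proofs are collected in the Appendix.

## II. Estimation of the Portfolio Weights

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(\mu,\Sigma)$ return vectors, where $\mu$ and $\Sigma\succ0$ are unknown and $n\ge p+2$. Write $\bar X$ and $\hat\Sigma$ for the sample mean and the unbiased sample covariance matrix, and put
$$k=p-1,\qquad N=n-1,\qquad \nu=n-p .$$
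The GMVP and its sample estimator are
$$w=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad \hat w=\frac{\hat\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\hat\Sigma^{-1}\mathbf 1}.$$
Fix any target portfolio $b$ with $\mathbf 1^\top b=1$. Its relative loss is $R=b^\top\Sigma b/\sigma^2-1$, where $\sigma^2=1/\mathbf 1^\top\Sigma^{-1}\mathbf 1$. We use the statistics
$$S=\frac{N}{\mathbf 1^\top\hat\Sigma^{-1}\mathbf 1},\qquad D=N\,b^\top\hat\Sigma b-S,\qquad V=n(b^\top\bar X)^2 .$$

Let $H$ be a $p\times k$ matrix of rank $k$ with $H^\top\mathbf 1=0$. Then $w=b+H\beta$ and $\hat w=b+H\hat\beta$, where $\beta$ and $\hat\beta$ are the population and least squares slopes in the regression of $b^\top X_t$ on $-H^\top X_t$ and an intercept. With $\Gamma=H^\top\Sigma H$ and $G=NH^\top\hat\Sigma H$,
$$G\sim W_k(N,\Gamma),\qquad \hat\beta\mid G\sim\mathcal N(\beta,\sigma^2G^{-1}),\qquad S\sim\sigma^2\chi^2_\nu ,$$
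and $S$ is independent of $(\hat\beta,G)$. Moreover, $D=\hat\beta^\top G\hat\beta$ and $R=\beta^\top\Gamma\beta/\sigma^2$. The parameters $(\beta,\Gamma,\sigma^2)$ vary freely. Hence every theorem below is also a theorem on regression with $k$ Gaussian regressors.

Throughout, $\ell\in\mathbb R^p$ is not a multiple of $\mathbf 1$. Student's interval for $\ell^\top w$ is
$$\ell^\top\hat w\pm t_{\nu;1-\alpha/2}\,\mathrm{se}_\ell,\qquad \mathrm{se}_\ell^2=S\,\ell^\top HG^{-1}H^\top\ell/\nu,$$
and its coverage is exactly $1-\alpha$.

For the hypothesis $w=b$, the Mahalanobis statistic studied by Bodnar et al. (2019) equals $\nu D/(kS)$. Their shrinkage statistic is an increasing function of $(1-p/n)(1+D/S)-1$. The two tests therefore coincide once their sizes are equalized, so the question whether shrinkage improves inference requires a different construction.

For an estimator $\tilde w$ with $\mathbf 1^\top\tilde w=1$, let $M(\tilde w)=E(\tilde w-w)(\tilde w-w)^\top$. We say that $\tilde w$ *strongly dominates* $\hat w$ if $M(\tilde w)\preceq M(\hat w)$ for all $(\mu,\Sigma)$ and the two matrices differ for some $(\mu,\Sigma)$. Our estimators have the strict form of this property,
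$$E(\ell^\top\tilde w-\ell^\top w)^2<E(\ell^\top\hat w-\ell^\top w)^2\quad\text{for all }\ell,\ \mu,\ \Sigma. \tag{1}$$
Under (1), every single weight is estimated more accurately. The expected out-of-sample variance $\sigma^2+\operatorname{tr}\Sigma M(\tilde w)$ is smaller as well.

## III. Dominance Theory for the GMVP

### A. An Estimator Based on the Mean Return of the Target

Consider
$$\tilde w=(1-B)\hat w+Bb,\qquad B=\frac{aS}{S+V+\lambda D}, \tag{2}$$
where, with $\delta=(p-2)/(2N)$,
$$0<\lambda\le\frac{(p-2)^2}{4N(\nu+1)^2},\qquad 0<a<\frac{4\lambda\delta}{\nu+2}. \tag{3}$$

**Theorem 1.**

(a) *If $p\ge3$, the estimator (2)–(3) satisfies (1).*

(b) *If $p\ge3$ and $\alpha\in(0,1)$, there are $\lambda$ and $a$ as in (3), depending only on $(n,p,\alpha)$, such that for all $\ell,\mu,\Sigma$*
$$P\Big(|\ell^\top\tilde w-\ell^\top w|\le(1-\delta B/8)\,t_{\nu;1-\alpha/2}\,\mathrm{se}_\ell\Big)>1-\alpha .$$

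(c) *If $p=2$ and $n\ge6$, no estimator strongly dominates $\hat w$.*

The intervals in (b) are all centred at one portfolio, and for every sample they are shorter than Student's. The dual test of $\ell^\top w=r$ thus has a smaller type I error and accepts a shorter range of values $r$. This does not assert higher power at every alternative. Part (c) is a standard argument (compare Stein, 1960), included to show that $p\ge3$ is sharp.

Although $w$ does not depend on $\mu$, the estimator uses $\bar X$. Whatever $\mu$ is, $V$ is stochastically at least $\sigma^2(1+R)\chi^2_1$. It therefore gives an independent warning when the target is poor. Stein (1964) used the sample mean in a related way to estimate a variance.

### B. Estimators Based on the Sample Covariance Matrix

The usual estimators of the GMVP are functions of $\hat\Sigma$ alone. We call such estimators *covariance-based*. Those of Frahm and Memmel (2010) and of Bodnar et al. (2018, 2019) belong to the subclass of *linear shrinkage* estimators
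$$\tilde w=\hat w-B(S,D)\,(\hat w-b). \tag{4}$$

**Theorem 2.** *Let $p\ge4$.*

(a) *If $2p\ge n+2$, then (4) with $B=aS/D$ satisfies (1) whenever*
$$0<a<\frac{2(2p-n-1)}{(n-p-1)(n-p+2)} .$$

(b) *If $2p\le n+1$, no estimator of the form (4) strongly dominates $\hat w$.*

(c) *If $n\ge3p-2$, no covariance-based estimator strongly dominates $\hat w$.*

The proof shows that, because $G$ is random, the least favourable linear combination behaves like a normal mean problem of dimension
$$\frac{n-3}{n-p-1}\approx\frac1{1-p/n}.$$
Linear shrinkage succeeds exactly when this dimension exceeds two.

### C. The Critical Concentration Ratio

Theorem 2 leaves open the ratios between $1/3$ and $1/2$. Let $\gamma_{n,p}$ be the supremum of all $\gamma\ge0$ for which some covariance-based estimator satisfies
$$M(\tilde w)\preceq\big(1-\gamma\,\mathbb 1\{R\le1\}\big)M(\hat w)\quad\text{for all }\Sigma. \tag{5}$$
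Such an estimator never loses. It gains the fraction $\gamma$ in all directions when the target has at most twice the minimum variance.

To get below $1/2$ we shrink the Cholesky coordinates unequally, as James and Stein (1961) did for the covariance matrix. Let $c>c^*=1-2(\sqrt2-1)^{\sqrt2}$, and let $y(x)$ solve
$$(1-x)y'=\frac{y(4y-2y^2-1)}{2y^2-2y+1},\qquad y(0)=\tfrac12 .$$
The proof of Lemma 4 shows that $y$ increases to $y(c^*)=1$. Define
$$\varphi_0=\frac{2y-1}{2y^2-2y+1},\qquad \omega_0=\frac{2y(1-y)}{2y^2-2y+1}\qquad\text{on }[0,c^*],$$
and set both functions to zero on $(c^*,c]$. Put $\varphi=\varphi_0+\varepsilon\mathbb 1_{(c^*,c]}$ and $\omega=\omega_0+\varepsilon^2$. Let $\Lambda_\varphi$ and $\Lambda_\omega$ be diagonal with entries $\varphi(cj/k)$ and $\omega(cj/k)$, $j=1,\dots,k$. With the lower Cholesky factor $\hat T$ of $G$ and $z=\hat T^\top\hat\beta$, define
$$\tilde w=\hat w-\frac{aS}{\nu+2}\,\frac{H\hat T^{-\top}\Lambda_\varphi z}{z^\top\Lambda_\omega z}. \tag{6}$$

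**Theorem 3.** *Let $p/n\to c\in(0,1)$ as $n\to\infty$.*

(a) *If $c>c^*$, there are $\varepsilon,a,\epsilon_0>0$, depending only on $c$, such that for all large $n$ the estimator (6) satisfies*
$$M(\tilde w)\preceq\Big(1-\frac{\epsilon_0}{n(1+R)}\Big)M(\hat w)\quad\text{for all }\Sigma .$$
*In particular, (1) holds and $\liminf n\gamma_{n,p}>0$.*

(b) *For every $c$, $\limsup n\gamma_{n,p}<\infty$.*

(c) *If $c<c^*$, then $n\gamma_{n,p}\to0$.*

Parts (b) and (c) cover all measurable functions of $\hat\Sigma$. No equivariance is assumed, and the spectrum of $\Sigma$ is unrestricted.

## IV. Comparison of the Estimators

The following table collects the results.

| Class of estimators | Strong dominance is possible | It is impossible |
|---|---|---|
| All | $p\ge3$ | $p=2$, $n\ge6$ |
| Linear shrinkage (4), $p\ge4$ | $2p\ge n+2$ | $2p\le n+1$ |
| Covariance-based, gain of order $1/n$ | $c>c^*$ | $c<c^*$ |
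| Covariance-based, any gain, $p\ge4$ | $c>c^*$, $n$ large | $n\ge3p-2$ |

The estimator of Bodnar et al. (2018) serves a different purpose. For fixed $R>0$, its weight on the target tends to $c/(c+(1-c)R)$, which lowers the out-of-sample variance by a fixed percentage. In the direction $\ell=\Sigma(w-b)$, however, its error tends to a nonzero multiple of $\sigma^2R$, while $\ell^\top\hat w$ has variance $\sigma^4R/(\nu-1)$. Its mean squared error in this direction is therefore larger by a factor of at least order $n$.

By Theorem 3(b), some loss is unavoidable. A covariance-based estimator that gains a fixed percentage in all directions on $\{R\le1\}$ must, for large $n$, lose for some other $\Sigma$ and $\ell$.

## V. Summary

With three or more assets, one shrinkage portfolio improves the estimate and the confidence interval for every linear combination of the GMVP weights. Equivalently, least squares with an intercept and at least two Gaussian regressors is inadmissible for the mean squared error matrix of the slopes. Without the sample mean, the effect is a high-dimensional one. It starts at $p/n=1/2$ for linear shrinkage and, at its best possible order $1/n$, at $c^*$ for general estimators.

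These gains are small, and the constants in Theorem 1 are not optimized. We have not settled the case $c=c^*$, nor whether gains of order $o(1/n)$ exist for $1/3<c<c^*$. All proofs use normality.

## Appendix

We take $\sigma=1$. This loses nothing in the positive results, since our estimators are scale invariant. In the negative results it only shrinks the parameter space.

For a factorization $G=\hat T\hat T^\top$, put
$$\xi=\hat T^\top(\hat\beta-\beta),\qquad z=\hat T^\top\beta+\xi,\qquad u=\hat T^{-1}H^\top\ell .$$
Then $\xi$ is standard normal and independent of $(\hat T,S)$, and $D=|z|^2$. Any estimator can be written as $\tilde w=\hat w-H\hat T^{-\top}g$, and then
$$\ell^\top M(\hat w)\ell=E|u|^2,\qquad \ell^\top\big(M(\hat w)-M(\tilde w)\big)\ell=E\big[2(u^\top\xi)(u^\top g)-(u^\top g)^2\big]. \tag{7}$$
Whenever the last expectation is nonnegative, the Cauchy–Schwarz inequality gives
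$$E(u^\top g)^2\le4E|u|^2. \tag{8}$$

We begin with a stochastic representation. Put $m=p-2$, so that $m+\nu+1=N$.

**Lemma 1.** *Let $p\ge3$. After rescaling $\ell$, and with $\vartheta=\ell^\top(w-b)$ and $v=1+\vartheta^2$,*
$$\ell^\top(\hat w-b)=\frac{x}{\sqrt A},\qquad x=\sqrt A\,\vartheta+\xi_k,\qquad D=x^2+W,\qquad \mathrm{se}_\ell^2=\frac S{\nu A}.$$
*Here $A\sim\chi^2_{\nu+1}$, $\xi_k$, $W$, $S$ and $V$ are independent. The law of $W/v$ is a mixture of central $\chi^2$ laws with at least $m$ degrees of freedom, and $EW=mv+N(R-\vartheta^2)$. The law of $V/(1+R)$ is noncentral $\chi^2_1$.*

*Proof of Lemma 1.* Choose $H$ with $\Gamma=I$ and $H^\top\ell$ equal to the last unit vector, so that $\vartheta=\beta_k$. Let $\hat T$ be the Cholesky factor. By Bartlett's decomposition its entries are independent, those below the diagonal are standard normal, and $\hat T_{jj}^2\sim\chi^2_{N-j+1}$. Take $A=\hat T_{kk}^2$, $x=z_k$ and $W=|z_{<k}|^2$. Given the leading $m\times m$ block $T_0$ of $\hat T$, we have $z_{<k}\sim\mathcal N(T_0^\top\beta_{<k},vI)$, which gives the claims on $W$. Finally, $\bar X$ is independent of $\hat\Sigma$, and $b^\top\Sigma b=1+R$. $\square$

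**Lemma 2.** *In Lemma 1, replace the law of $A$ by $\chi^2_f$ with $1\le f\le\nu+1$. Let $x$ be either $\sqrt A\vartheta+\xi_k$ or $\sqrt A\vartheta$, and let $D=x^2+W$.*

(i) *For $s\ge0$, $\;(1+m/f)\,E[x^2(s+D)^{-2}]\le E[D(s+D)^{-2}]$.*

(ii) *For $s>0$, $\lambda$ as in (3) and $K=s+V+\lambda D$, $\;E[2\lambda x^2K^{-2}]\le(1-\delta)E[K^{-1}]$.*

*Proof of Lemma 2.* (i) In the two cases, $Ee^{-tx^2}$ equals
$$(1+2t)^{(f-1)/2}(1+2tv)^{-f/2}\qquad\text{and}\qquad(1+2t\vartheta^2)^{-f/2}. \tag{9}$$
Logarithmic differentiation and the mixture representation of $W$ give
$$E[x^2e^{-tx^2}]\le\frac{fv}{1+2tv}Ee^{-tx^2},\qquad E[We^{-tW}]\ge\frac{mv}{1+2tv}Ee^{-tW}.$$
By independence, $mE[x^2e^{-tD}]\le fE[We^{-tD}]$. Multiply by $te^{-ts}$ and integrate over $t>0$.

(ii) Put $Y=(s+V)/(1+R)$. Then $Ee^{-tY}=(1+2t)^{-1/2}h(t)$ with $h$ decreasing. For $y>0$, the ratio $E(Y+y)^{-2}/E(Y+y)^{-1}$ is the mean of $t$ under the density proportional to $e^{-ty}(1+2t)^{-1/2}h(t)$. It is therefore at most $-I'(y)/I(y)$, where
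$$I(y)=\int_0^\infty\frac{e^{-ty}\,dt}{\sqrt{1+2t}}=\frac{e^{y/2}}{\sqrt y}\int_{\sqrt y}^\infty e^{-r^2/2}dr\ge\frac1{y+\sqrt y}.$$
The inequality follows from the lower bound $2/(r+\sqrt{r^2+4})$ for Mills' ratio at $r\ge0$ (Birnbaum, 1942). Integration by parts gives $-2yI'=1+(1-y)I$, so $-2yI'/I\le1+\sqrt y$. With $y=\lambda D/(1+R)$ we obtain
$$E[2\lambda DK^{-2}\mid D]\le(1+\sqrt y)\,E[K^{-1}\mid D].$$
The two factors on the right are oppositely monotone in $D$, and $ED\le N(1+R)$. Hence $E[2\lambda DK^{-2}]\le(1+\sqrt{\lambda N})E[K^{-1}]$. Now apply (i) conditionally on $V$, and use
$$\frac{1+\sqrt{\lambda N}}{1+m/f}\le\frac{\nu+1+m/2}{\nu+1+m}=1-\delta.\qquad\square$$

*Proof of Theorem 1.* (a) Let $E^*$ denote expectation when $A\sim\chi^2_{\nu-1}$, so that $E[A^{-1}\,\cdot\,]=E^*[\,\cdot\,]/(\nu-1)$. The error of $\ell^\top\tilde w$ is $(\xi_k-Bx)/\sqrt A$. By Gaussian integration by parts in $\xi_k$, the reduction in mean squared error is
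$$(\nu-1)^{-1}E^*\big[2\,\partial_x(Bx)-B^2x^2\big]. \tag{10}$$
With $K=S+V+\lambda D$, we have $\partial_x(Bx)=aS(K^{-1}-2\lambda x^2K^{-2})$. Lemma 2(ii) gives
$$E^*[\partial_x(Bx)\mid S]\ge\delta E^*[B\mid S],\qquad E^*[B^2x^2\mid S]\le\frac{aS}{2\lambda}E^*[B\mid S].$$
For decreasing $h\ge0$ we have $E[S^2h(S)]\le(\nu+2)E[Sh(S)]$, since weighting by $S$ turns $\chi^2_\nu$ into $\chi^2_{\nu+2}$. Thus $E^*[SB]\le(\nu+2)E^*B$. The expectation in (10) is at least $\big(2\delta-a(\nu+2)/(2\lambda)\big)E^*B$, which is positive.

(b) Put $\tau=t_{\nu;1-\alpha/2}/\sqrt\nu$, $r_0=\vartheta\sqrt{A/S}$ and $\zeta=\xi_k/\sqrt S$. For fixed $(S,V,W)$, define
$$B(r)=\frac a{1+(V+\lambda W)/S+\lambda r^2},\qquad F(r)=rB(r).$$
The interval covers $\ell^\top w$ exactly when
$$|\zeta-F(r_0+\zeta)|\le\tau\big(1-\delta B(r_0+\zeta)/8\big).$$
Direct calculation shows that
$$|F'|\le B\le a,\qquad |B'|\le\sqrt\lambda B,\qquad |F''|\le3\sqrt\lambda B,\qquad F^2\le aB/\lambda .$$
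Choose $\lambda$ as in (3) with $48\tau\sqrt\lambda\le\delta$. From now on $B$, $F$ and $F'$ without an argument are evaluated at $r_0$. For $|\zeta|\le2\tau$ we have $B(r_0+\zeta)\le2B$ and $|F(r_0+\zeta)-F-F'\zeta|\le\tau\delta B/4$. For small $a$, the event
$$|(1-F')\zeta-F|\le\tau(1-\delta B/2)$$
forces $|\zeta|\le2\tau$, and therefore implies coverage.

Given $(A,S,V,W)$, this event has probability $\Phi(y(1+h_1+h_2))+\Phi(y(1+h_1-h_2))-1$. Here $\Phi$ is the normal distribution function and
$$y=\tau\sqrt S,\qquad h_1=\frac{F'-\delta B/2}{1-F'},\qquad h_2=\frac F{\tau(1-F')}.$$
The first two derivatives of $r\mapsto\Phi(yr)$ are bounded on $r\ge1/2$, uniformly in $y$. By Taylor's formula, for small $a$ the probability is at least
$$2\Phi(y)-1+2y\Phi'(y)(F'-\delta B/2)-CaB,$$
where $C$ depends only on $\tau$ and $\lambda$. Lemma 2(ii), with $f=\nu+1$ and $x=\sqrt A\vartheta$, gives $E[F'\mid S]\ge\delta E[B\mid S]$. The coverage is thus at least
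$$1-\alpha+\delta E[y\Phi'(y)B]-Ca\,EB .$$

Write $B=aS/(S+K_1)$, where $K_1\ge0$ is independent of $S$. Since $\min(S,1)\le(1+K_1)B/a\le\max(S,1)$, we get $E[y\Phi'(y)B]\ge c_1EB$ with
$$c_1=\frac{E[y\Phi'(y)\min(S,1)]}{E\max(S,1)}>0.$$
It remains to take $a<\delta c_1/C$.

(c) We follow Blyth (1951). Fix the law of the single regressor $Z$ to be $\mathcal N(0,1)$, and let $\theta\in\mathbb R^2$ consist of slope and intercept. Given the regressors, the least squares estimator is $\mathcal N(\theta,C)$, and the first column of $C$ is $C_1=(1,-\bar Z)^\top/G$. For $n\ge6$ we have $E|C_1|^2<\infty$.

For a prior density $h^2$, let $q$ be its convolution with $\mathcal N(0,C)$. The Bayes estimator of $\beta$ is $\hat\beta+C_1^\top\nabla q/q$. The excess Bayes risk of $\hat\beta$ is therefore
$$E\int\frac{(C_1^\top\nabla q)^2}q\le4E|C_1|^2\int|\nabla h|^2 .$$
In the plane, this can be made arbitrarily small with compactly supported $h$ equal to one on the unit disc. If some estimator dominated $\hat\beta$, its average with $\hat\beta$ would have strictly smaller risk at every $\theta$. The integral of this gain over the disc would bound the excess Bayes risk from below, which is a contradiction. $\square$

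The next lemma transfers the risk inequality of an arbitrary estimator to a model with exact rotational symmetry. Its first step is the Hunt–Stein argument (see Kiefer, 1957). The prior in its second step extends a device of Kiefer and Schwartz (1965).

Split $\mathbb R^k$ into $L$ blocks of sizes $k_i\ge2$. Put $j_0=0$, $j_i=k_1+\dots+k_i$ and $n_i=N-j_i-2(L-i)$, and assume $n_i\ge k_i+2$. Let $T$ be block lower triangular with independent blocks. Below the diagonal blocks its entries are independent standard normal. The block $T_{ii}$ has density proportional to $|\det T_{ii}|^{n_i-k_i}e^{-\|T_{ii}\|^2/2}$, with the Frobenius norm, so that $T_{ii}T_{ii}^\top\sim W_{k_i}(n_i,I)$. Let $\xi\sim\mathcal N_k(0,I)$ be independent of $T$.

**Lemma 3.** *Suppose that a covariance-based estimator satisfies (5). Then there is a function $g$, possibly depending on a random element independent of $(T,\xi)$, with the following property. For all $x,y\in\mathbb R^k$, the vectors $z=T^\top x+\xi$ and $u=T^{-1}y$ satisfy*
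$$E\big[2(u^\top\xi)(u^\top g(z))-(u^\top g(z))^2\big]\ge\gamma\,\mathbb 1\{|x|\le1\}\,E|u|^2. \tag{11}$$
*If $L=1$ and $g=0$ almost everywhere, then $\tilde w=\hat w$ almost surely.*

*Proof of Lemma 3.* *Step 1: an equivariant estimator.* Let $\mathcal K$ be the set of functions $\Delta(\hat\beta,G,S)$ for which $\hat w-H\Delta$ satisfies (5) when $\sigma=1$. It is convex and bounded in the $L^2$ space of every parameter value. It is closed by Fatou's lemma, and hence weakly compact. These weak topologies agree on $\mathcal K$, because each is generated there by Lebesgue integration against bounded functions of compact support.

The block lower triangular matrices $C$ with identity diagonal blocks form a solvable group. It acts continuously and affinely on $\mathcal K$ by
$$\Delta\mapsto C^\top\Delta(C^{-\top}\hat\beta,CGC^\top,S).$$
The Markov–Kakutani theorem, applied along the derived series, gives a fixed point.

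Write uniquely $G=C\operatorname{diag}(G_1,\dots,G_L)C^\top$, and put $\hat T=C\operatorname{diag}(G_i^{1/2})$. By Fubini's theorem, the fixed point is almost everywhere of the form $\hat T^{-\top}g(\hat T^\top\hat\beta;G_1,\dots,G_L,S)$. For $L=1$ the group is trivial, and we keep the original estimator.

*Step 2: a prior for $\Gamma$.* Let $U_i$ be $k_i\times k_i$ matrices and put $\Psi_i=I+U_iU_i^\top$. Let $\eta_i,\eta_i^*\in\mathbb R^k$ be supported on the first $j_{i-1}$ coordinates. Set
$$\Gamma^{-1}=\operatorname{diag}(\Psi_i)+\sum_i\big(\eta_i\eta_i^\top+\eta_i^*\eta_i^{*\top}\big),$$
and give $(U_i,\eta_i,\eta_i^*)_i$ the Lebesgue density proportional to
$$|\Gamma|^{N/2}\prod_i|\Psi_i|^{j_{i-1}/2}|\det U_i|^{n_i-k_i}.$$
Let $\hat T_{i,<}$ be the part of block row $i$ to the left of the diagonal. By the block Bartlett decomposition, the density of $(G_i,\hat T_{i,<})_i$ given $\Gamma$ is proportional to
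$$|\Gamma|^{-N/2}e^{-\operatorname{tr}\Gamma^{-1}G/2}\prod_i|G_i|^{(N-j_i-1)/2}.$$

Change variables successively to
$$\zeta_i=\hat T^\top\eta_i,\qquad \zeta_i^*=\hat T^\top\eta_i^*,\qquad \Xi_i=\Psi_i^{1/2}\hat T_{i,<},\qquad F_i=U_i^\top G_i^{1/2},$$
where $\zeta_i,\zeta_i^*$ are regarded as vectors in $\mathbb R^{j_{i-1}}$. The Jacobians contribute $\prod_i|G_i|^{-(L-i)-k_i/2}|\Psi_i|^{-j_{i-1}/2}$. The joint density becomes proportional to
$$\prod_i|G_i|^{-1/2}|\det F_i|^{n_i-k_i}\exp\Big(-\tfrac12\big[\operatorname{tr}G_i+\|F_i\|^2+\|\Xi_i\|^2+|\zeta_i|^2+|\zeta_i^*|^2\big]\Big).$$
This is integrable, so the prior is proper. All the new variables and the $G_i$ are independent, $F_i$ has the law of $T_{ii}$, and $\Xi_i,\zeta_i,\zeta_i^*$ are standard normal.

*Step 3: a prior for $\beta$ and $\ell$.* Put $P_i=U_i^\top\Psi_i^{-1/2}$ and $Q_i=(I+U_i^\top U_i)^{-1/2}$, so that $P_iP_i^\top+Q_i^2=I$. Choose a unit vector $e_i$ with $Q_ix_i=|Q_ix_i|e_i$, where $x_i$ is block $i$ of $x$. Conditionally on everything above, draw independent $\theta_i\sim\mathcal N(0,I-e_ie_i^\top)$.

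Obtain $\mathcal A$ from $\operatorname{diag}(U_i^\top)$ by adding $Q_i(e_i\eta_i^\top+\theta_i\eta_i^{*\top})$ to block row $i$. Set
$$\beta=\mathcal A^\top x=\operatorname{diag}(U_i)x+\sum_i|Q_ix_i|\,\eta_i,\qquad H^\top\ell=\mathcal A^{-1}y .$$
These quantities depend on the prior variables and not on the data. For every $t\in\mathbb R^k$, the Cauchy–Schwarz inequality gives
$$(t^\top\beta)^2\le t^\top\Gamma^{-1}t\,\sum_i\big(|P_i^\top x_i|^2+|Q_ix_i|^2\big)=|x|^2\,t^\top\Gamma^{-1}t .$$
Hence $R\le|x|^2$. Averaging (5) over the prior and using (7), we get (11) with $\mathcal A\hat T$ in place of $T$.

The matrix $\mathcal A\hat T$ has diagonal blocks $F_i$, and to their left the blocks
$$P_i\Xi_i+Q_i\big(e_i\zeta_i^\top+\theta_i\zeta_i^{*\top}\big).$$
The vector $z$ does not involve $\theta_i\zeta_i^{*\top}$, since $\theta_i^\top Q_ix_i=0$. By forward substitution, $u$ is affine in each of these matrices. Both sides of (11) are quadratic in $u$. We may therefore replace each $\theta_i\zeta_i^{*\top}$ by $(I-e_ie_i^\top)\Xi_i^*$, with a new standard normal matrix $\Xi_i^*$, because the conditional first and second moments agree.

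After this replacement, the off-diagonal entries are independent standard normal given $(F_i,G_i)_i$. The matrix then has the law of $T$ and is independent of $(G_1,\dots,G_L,S)$. All the averages are finite by (8), since $E|T^{-1}y|^2<\infty$. $\square$

*Proof of Theorem 2.* (a) By (9) and $m\ge2$, we have $E^*D^{-1}=\int_0^\infty E^*e^{-tD}dt<\infty$. For $B=aS/D$, the expectation in (10) equals
$$a\nu\Big(2E^*D^{-1}-\big(4+a(\nu+2)\big)E^*[x^2D^{-2}]\Big).$$
Lemma 2(i) gives $E^*D^{-1}\ge d\,E^*[x^2D^{-2}]$ with $d=(n-3)/(n-p-1)$. The gain is thus positive if $a(\nu+2)<2(d-2)$, which is the stated range.

(b), (c) Suppose that $M(\tilde w)\preceq M(\hat w)$ for all $\Sigma$. In case (c), Lemma 3 gives (11) with $L=1$, $\gamma=0$ and $n_1=N-k\ge2k$. In case (b), take $\Gamma=I$ and $T=G^{1/2}O$ with an independent Haar orthogonal matrix $O$. Then (7) gives (11) for $g(z)=B(S,|z|^2)z$, now with $n_1=N\ge2k$. In both cases it suffices to show that $g=0$. We reduce this to the differential inequality of Stein (1956).

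Fix a unit vector $e$, take $x=re$ with $r>0$ and $y=e$, and put $t=T^\top e$. The law of $(t,u)$ is rotation invariant, $u^\top t=1$ and $|t|^2\sim\chi^2_{n_1}$. By standard Wishart theory, $(|u||t|)^{-2}$ has the law $\mathrm{Beta}\big(\frac{n_1-k+1}2,\frac{k-1}2\big)$ and is independent of $|t|$. With $\hat t=t/|t|$, it follows that
$$E[uu^\top\mid t]=\frac1{|t|^2}\Big(\hat t\hat t^\top+\frac{d-1}{k-1}(I-\hat t\hat t^\top)\Big),\qquad d=\frac{n_1-2}{n_1-k-1}\in(1,2]. \tag{12}$$

By (8) and (12), $E[|t|^{-2}|g(z)|^2]$ is bounded uniformly in $r$. In particular, $\bar g(\zeta)=Eg(\zeta+\xi)$ is smooth, with Jacobian $E[g(\zeta+\xi)\xi^\top]$. Let $\psi(\rho)$ be the average of the radial component of $\bar g$ over the sphere of radius $\rho$. The average divergence over this sphere is $\psi'+(k-1)\psi/\rho$.

Put $\Psi(r)=E[|t|^{-3}\psi(r|t|)]$. Since $n_1\ge6$, we have $E|t|^{-4}<\infty$. The uniform bound above then shows that $\Psi$ is bounded and Lipschitz. By (11), (12) and the Cauchy–Schwarz inequality, for almost all $r$,
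$$2\Big(\Psi'+\frac{d-1}r\Psi\Big)\ge E(u^\top g)^2\ge E\big[|t|^{-2}\psi(r|t|)^2\big]\ge\frac{\Psi^2}{E|t|^{-4}}.$$
Thus $h=r^{d-1}\Psi$ satisfies $h(0+)=0$ and $h'\ge\epsilon r^{1-d}h^2$ for some $\epsilon>0$. If $h(r_0)>0$, then $1/h(r_0)\ge\epsilon\int_{r_0}^\infty r^{1-d}dr=\infty$, which is impossible. So $\Psi=0$, hence $E(u^\top g)^2=0$ for almost all $r$, and (12) gives $g=0$. $\square$

The constant $c^*$ enters through the following deterministic lemma. For functions on $[0,c]$, define
$$\hat\varphi(x)=\frac{\varphi(x)}{1-x}+\int_x^c\frac{\varphi(s)}{(1-s)^2}ds,\qquad \hat\omega(x)=(1-x)\omega(x)+\int_0^x\omega(s)\,ds .$$
For $\kappa=c/L$, define the upper triangular $L\times L$ matrix $J$ by $(Jq)_i=(1-i\kappa)q_i+\kappa\sum_{l>i}q_l$.

**Lemma 4.**

(i) *Let $c>c^*$ and let $\varepsilon$ be small. For the functions of Section III.C, $\hat\varphi$ and $\hat\omega$ are bounded away from zero, and $\hat\varphi\hat\omega\ge d(\varphi+\omega)^2/4$ on $[0,c]$ for some $d>2$.*

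(ii) *Let $c<c^*$ and let $L$ be large. There is $q\in(0,\infty)^L$ with $\sum_iq_i=1$ such that*
$$v=Jq\qquad\text{and}\qquad r_i=(1-i\kappa-\kappa)v_i-\kappa\sum_{l<i}v_l$$
*satisfy $2r_iq_i>v_i^2$ for all $i$.*

*Proof of Lemma 4.* Put $t^*=-\log(1-c^*)=\sqrt2\log(1+\sqrt2)-\log2$.

(i) Write $\dot y=(1-x)y'$. Since
$$\int_{1/2}^1\frac{dy}{\dot y}=\int_{1/2}^1\Big(\frac2{1-2(1-y)^2}-\frac1y\Big)dy=t^*,$$
the solution increases from $1/2$ to $y(c^*)=1$. Thus $\varphi_0,\omega_0\ge0$. On $[0,c^*]$ we have the algebraic identities
$$\varphi_0=\dot y-(1-y),\qquad \omega_0=\frac{\dot y}{2y^2}-\Big(1-\frac1{2y}\Big),\qquad \varphi_0+\omega_0=\frac{\dot y}y .$$
Differentiation then confirms
$$\int_x^{c^*}\frac{\varphi_0(s)\,ds}{(1-s)^2}=\frac{1-y}{1-x},\qquad \int_0^x\omega_0(s)\,ds=(1-x)\Big(1-\frac1{2y}\Big).$$
Hence $\hat\varphi_0=\dot y/(1-x)$ and $\hat\omega_0=(1-x)\dot y/(2y^2)$. Both are positive on $[0,c^*]$, and $\hat\varphi_0\hat\omega_0=(\varphi_0+\omega_0)^2/2$ there.

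On $[0,c^*]$ we have $\hat\varphi\ge\hat\varphi_0+\varepsilon(c-c^*)$ and $\hat\omega\ge\hat\omega_0$. On $(c^*,c]$ we have $\hat\varphi\ge\varepsilon$ and $\hat\omega\ge(1-c^*)/2$. So on all of $[0,c]$,
$$\hat\varphi\hat\omega-(\varphi+\omega)^2/2\ge c_2\varepsilon-O(\varepsilon^2)$$
with a constant $c_2>0$. This proves (i).

(ii) Substituting $U=\sin\theta/s$ with $s=\cos\theta+\sin\theta$ gives
$$\int_0^1\frac{dU}{1+\sqrt{U^2+(1-U)^2}}=\int_0^{\pi/2}\Big(\frac1s-\frac1{1+s}\Big)d\theta=t^* .$$
Let $K=t^*/(-\log(1-c))>1$, and let $U$ solve
$$(1-x)U'=\varrho:=K\big(1+\sqrt{U^2+(1-U)^2}\big),\qquad U(0)=0 .$$
Then $U(c)=1$. Define
$$q(x)=-\Big(\frac{1-U}{1-x}\Big)'=\frac{\varrho-1+U}{(1-x)^2}>0.$$
We get $v(x):=(1-x)q+\int_x^cq=U'$ and $r(x):=(1-x)v-\int_0^xv=\varrho-U$. Therefore
$$(1-x)^2(2rq-v^2)=(\varrho-1)^2-U^2-(1-U)^2>0\quad\text{on }[0,c].$$
For $q_i=q(i\kappa)$ the Riemann sums converge uniformly, so the strict inequality persists for large $L$. It is homogeneous, so $q$ may be normalized. $\square$

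*Proof of Theorem 3(a).* The estimator (6) does not change if $H$ is replaced by $HC^\top$, with $C$ lower triangular with positive diagonal. We may thus take $\Gamma=I$. Let $h=H^\top\ell$ be a unit vector, and put $v=1+R=1+|\beta|^2$. Define
$$Y_1=Nu^\top\Lambda_\varphi u,\quad Y_2=\frac{z^\top\Lambda_\omega z}{Nv},\quad Y_3=\frac{u^\top\Lambda_\varphi z}{\sqrt v},\quad Y_4=\frac{u^\top\Lambda_\omega z}{\sqrt v}.$$
By Gaussian integration by parts, the gain in (7) equals
$$\frac{a\nu}{(\nu+2)N^2v}\;E\,\frac{2Y_1Y_2-4Y_3Y_4-aY_3^2}{Y_2^2}. \tag{13}$$

The regression on the first $j$ regressors yields, with a standard normal $\zeta$,
$$|u_{\le j}|^2\overset d=\frac{|h_{\le j}|^2}{\chi^2_{N-j+1}},\qquad S+|z_{>j}|^2\overset d=(1+|\beta_{>j}|^2)\chi^2_{N-j},$$
$$u_{\le j}^\top z_{\le j}=h_{\le j}^\top\beta_{\le j}+(1+|\beta_{>j}|^2)^{1/2}|u_{\le j}|\,\zeta .$$
Hence $N|u_{\le j}|^2$, $|z_{\le j}|^2/(Nv)$ and $u_{\le j}^\top z_{\le j}/\sqrt v$ have standard deviations $O(N^{-1/2})$, uniformly in $j$, $h$ and $\beta$. The functions $\varphi$ and $\omega$ have bounded variation. Summation by parts and evaluation of the means show that $Y_i-\bar Y_i\to0$ in $L^2$, uniformly in $h$ and $\beta$. Here, with $x_j=cj/k$,
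$$\bar Y_1=\sum_j\hat\varphi(x_j)h_j^2,\qquad \bar Y_2=\frac1v\Big(\int_0^c\omega+\sum_j\hat\omega(x_j)\beta_j^2\Big),$$
$$\bar Y_3=\frac1{\sqrt v}\sum_j\varphi(x_j)h_j\beta_j,\qquad \bar Y_4=\frac1{\sqrt v}\sum_j\omega(x_j)h_j\beta_j .$$

All four quantities are bounded, and $\bar Y_1,\bar Y_2$ are bounded away from zero. Lemma 4(i) and the Cauchy–Schwarz inequality give $\bar Y_1\bar Y_2\ge d(|\bar Y_3|+|\bar Y_4|)^2/4$. At $\bar Y$, the ratio in (13) is therefore at least
$$\big(2-4(1+a)/d\big)\,\bar Y_1/\bar Y_2.$$
For fixed $a<d/2-1$ this is bounded below by a positive constant.

The random ratio is at most a constant times $N|u|^2\cdot Nv/D$ in absolute value. Now $|u|^2\overset d=1/\chi^2_{\nu+1}$, and Lemma 1 applied in the direction of $\beta$ shows that $D/v$ is stochastically at least $\chi^2_m$. The ratio is thus bounded in $L^2$, uniformly in $h$ and $\beta$. Consequently (13) is at least a positive constant times $1/(N^2v)$, for all large $n$ and all $h,\beta$. Since $E|u|^2=1/(\nu-1)$, the claim follows. $\square$

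*Proof of Theorem 3(b), (c).* Fix $L$ such that $c+\kappa<1$, where $\kappa=c/L$. In case (c), take $L$ large enough for Lemma 4(ii). Apply Lemma 3 with $k_i/N\to\kappa$ and $\gamma=\gamma_{n,p}/2$. Subscripts now denote blocks.

*Step 1: reduction to $L$ variables.* The law of $T$ is invariant under right multiplication by block diagonal orthogonal matrices. The left side of (11) is concave in $g$, and (8) with $x=0$ shows that $E|g(\xi)|^2<\infty$. Averaging over this compact group and over the extra randomness, we may assume
$$g_i(z)=a_i(\rho)z_i/N,\qquad \rho_i=|z_i|^2/N,$$
for a measurable $a:\mathbb R_+^L\to\mathbb R^L$ depending on $n$.

Fix orthonormal vectors $e_i,e_i^*$ in block $i$, and take
$$x_i=\sqrt{s_i}\,e_i,\qquad y_i=\sqrt N(\tau_ie_i+\tau_i^*e_i^*).$$
Put $\pi_i=u_i^\top z_i/\sqrt N$ and $\upsilon_i=|u_i|^2$, so that $u^\top g=a^\top\pi/\sqrt N$. The triangular form of $T$ gives
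$$z_i=T_{ii}^\top x_i+(1+|x_{>i}|^2)^{1/2}\zeta,\qquad u_i=T_{ii}^{-1}\big(y_i-|u_{<i}|\,\zeta\big),$$
$$u_{\le i}^\top z_{\le i}=y_{\le i}^\top x_{\le i}+(1+|x_{>i}|^2)^{1/2}u_{\le i}^\top\zeta .$$
In each formula $\zeta$ denotes a standard normal vector independent of the other terms on the right. By $\chi^2$ tail bounds, $(\rho,\pi,\upsilon)$ converges, with exponentially small deviation probabilities, to the limits defined by
$$\bar\rho=Js+\kappa\mathbf 1,\qquad \bar\pi_i=\tau_i\sqrt{s_i},\qquad (1-i\kappa-\kappa)\bar\upsilon_i=\tau_i^2+\tau_i^{*2}+\kappa\sum_{l<i}\bar\upsilon_l . \tag{14}$$

For fixed $(T,\xi)$, the quantities $\rho,\pi,\upsilon$ are quadratic polynomials in $(\sqrt s,\tau,\tau^*)$. Their coefficient vector $\Theta$ is a linear function of finitely many of their values, so it converges in the same sense to some $\bar\Theta$. Choose $\epsilon_N\to0$ with $\epsilon_N\ge1/N$ so slowly that $P(|\Theta-\bar\Theta|>\epsilon_N)$ decays faster than every power of $N$. Let $\mathcal C\in[0,1]$ be a fixed smooth function of $(\Theta-\bar\Theta)/\epsilon_N$, of compact support and equal to one on the unit ball. On $\{\mathcal C>0\}$, the polynomials and their derivatives converge locally uniformly to those in (14), with nonrandom error bounds.

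*Step 2: an integral inequality.* Let $f=\phi^2$ with $\phi\in C_c^\infty((0,\infty)^L)$. Let $\tau,\tau^*$ be smooth functions of $s$ near the support of $f$. Suppose first that $a$ is smooth and compactly supported. Gaussian integration by parts in $\xi$ gives
$$NE[(u^\top\xi)(u^\top g)]=E\,\mathcal C\Big[a^\top\upsilon+2\sum_{i,l}\pi_i\pi_l\,\partial_la_i\Big]+NE[Z\,u^\top g],$$
where $Z=(1-\mathcal C)u^\top\xi+u^\top\nabla_\xi\mathcal C$.

On $\{\mathcal C>0\}$ the Jacobian $J_N=\partial\rho/\partial s$ is close to $J$ and hence invertible, and
$$\sum_l\pi_l\,\partial_la_i=(J_N^{-1}\pi)^\top\nabla_s\,a_i(\rho(s)).$$
Since $\mathcal C$ does not depend on $s$, integration by parts in $s$ yields
$$2N\!\int\! f\,E[(u^\top\xi)(u^\top g)]\,ds=\int E[\mathcal C\,a^\top\mathcal E_N]\,ds+2N\!\int\! f\,E[Z\,u^\top g]\,ds, \tag{15}$$
where $\mathcal E_{N,i}=2f\upsilon_i-4\operatorname{div}_s(f\pi_iJ_N^{-1}\pi)$. This is an identity between finite signed measures in $\rho$, so it extends to bounded measurable $a$.

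To extend it to our $a$, consider the $L$ *coordinate choices* of $(\tau,\tau^*)$, in which $\tau^*=0$ and $\bar\pi$ is a coordinate unit vector. Note that $\rho$ and $\mathcal C$ do not depend on $(\tau,\tau^*)$. On $\{\mathcal C>0\}$, the sum of $(a^\top\pi)^2$ over these choices is at least $|a|^2/2$. Hence (8) gives $E[\mathcal C|a|^2]=O(N)$ locally uniformly in $s$. Applying (15) to $a\,\mathbb 1\{|a|\le K\}$ and letting $K\to\infty$ proves it for $a$ by dominated convergence.

The variable $Z$ has polynomially bounded moments and vanishes unless $|\Theta-\bar\Theta|>\epsilon_N$. By (8), the last term of (15) is therefore $o(1)$. On $\{\mathcal C>0\}$ we also have $|\mathcal E_N-\mathcal E|=o(1)|\phi|$, where
$$\mathcal E_i=2f\bar\upsilon_i-4\operatorname{div}_s(f\bar\pi_iJ^{-1}\bar\pi)=O(|\phi|).$$
Put $\|a\|_f^2=\int f\,E[\mathcal C|a|^2]\,ds$. Integrate (11) against $Nf$, and use $N(u^\top g)^2\ge\mathcal C(a^\top\pi)^2$. This gives
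$$N\gamma\int_{\sum s_i\le1}\! f\,E|u|^2\,ds\le\int E\,\mathcal C\big[a^\top\mathcal E-f(a^\top\bar\pi)^2\big]ds+o(1)\big(1+\|a\|_f^2\big). \tag{16}$$

*Step 3: proof of (b).* Sum (16) over the coordinate choices. The left side is nonnegative, and the right side is at most
$$C\|a\|_f-\|a\|_f^2+o(1)\big(1+\|a\|_f^2\big).$$
So $\|a\|_f=O(1)$ for every fixed $f$. Since $E|u|^2\ge\sum_i\bar\upsilon_i-o(1)$, a nonzero $f$ supported in $\{\sum s_i\le1\}$ gives $N\gamma=O(1)$.

*Step 4: proof of (c).* Take $q,v,r$ from Lemma 4(ii). Write $s=tq+s^0$ with $t=\sum_is_i$, and normalize the measure on the hyperplane $\sum_is_i^0=0$ so that $ds=dt\,ds^0$. Let $\theta\in C_c^\infty(0,\infty)$ equal one on $[1/2,1]$, and put
$$f(s)=t\,\theta(t)^2\,\theta_0(s^0)^2,\qquad \int\theta_0^2\,ds^0=1 .$$
Choose the support of the smooth function $\theta_0$ so close to zero that $s_i>0$ and $2r_i/t>v_i^2/s_i$ on the support of $f$. This is possible because $2r_iq_i>v_i^2$. Define
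$$\tau_i=v_i/\sqrt{s_i},\qquad \tau_i^*=(2r_i/t-\tau_i^2)^{1/2}.$$
By (14), $\bar\pi=v$ and $\bar\upsilon=2v/t$. Since $J^{-1}v=q$,
$$\mathcal E=4(f/t-\partial_tf)\,v=-8t\,\theta\theta'\theta_0^2\,v .$$
Completing the square gives $a^\top\mathcal E-f(a^\top v)^2\le16\,t\,\theta'^2\theta_0^2$. By Step 3 the error term in (16) tends to zero. The left side of (16) is at least $(1-o(1))N\gamma\sum_iv_i$, as is seen by restricting the integral to $t\in[1/2,1]$. Hence
$$\limsup_{n\to\infty}N\gamma\le\frac{16}{\sum_iv_i}\int_0^\infty t\,\theta'(t)^2\,dt .$$
Finally, take $\theta(t)=\theta_1(K^{-1}\log t)$, where $\theta_1\in C_c^\infty(\mathbb R)$ equals one on $[-1,1]$. The integral is then $O(1/K)$, and letting $K\to\infty$ gives $N\gamma\to0$. $\square$
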